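# The Approximability of Minimum Weight Triangulation in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of triangulating $n$ points in general position in $\mathbb R^3$, without additional vertices, so that the total edge length is minimum. The planar problem has constant-factor approximations and a linear programming relaxation with constant integrality gap. We show that neither extends to space unless P = NP, and we determine the exponent of the best achievable ratio. A deterministic polynomial-time algorithm achieves ratio $O(\sqrt n)$, while ratio $n^{1/2-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$. The algorithm is analyzed against a linear program with only $n$ cuts. Hence, unless P = NP, no relaxation solvable in polynomial time has an integrality gap with a smaller exponent.

## 1 Introduction

A triangulation of a point set $S$ divides its convex hull $\mathrm{CH}(S)$ into simplices that meet face to face and have the points of $S$ as vertices. A minimum weight triangulation (MWT) is one of least total edge length.

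Kyoda, Imai, Takeuchi and Tajima [11] attacked the planar problem by branch-and-cut, and proposed carrying this approach to tetrahedralizations. Integer programming formulations are available in every dimension [7]. Their usefulness depends on how close to the optimum an efficiently computable lower bound can be.

In the plane much is now known. The problem is NP-hard [13], but it has a quasi-polynomial approximation scheme [15] and polynomial-time constant-factor approximations [12], recently with ratio 4.575 [3]. Yousefi and Young [18] showed that the linear program (LP) with one variable per triangle has constant integrality gap.

In space, the known results concern related problems. It is NP-hard to decide whether a nonconvex polyhedron can be triangulated [16], and to triangulate a convex polytope with the fewest tetrahedra [4]. Approximation algorithms exist when Steiner points are allowed and the weight is the total area of the triangles [1, 5]. For total edge length without Steiner points, the linear-size triangulation of Edelsbrunner, Preparata and West [9] gives ratio $O(n)$ in general position. We know of no better earlier ratio, and of no earlier result excluding a constant one.

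In this paper we show that, for points in general position in $\mathbb R^3$, the threshold of approximability is $\sqrt n$, up to a factor $n^{\varepsilon}$. Section 2 states the results, and Section 3 gives the algorithm. Sections 4–6 prove hardness. They construct sets of roughly $K^2$ points that can be triangulated with roughly $K$ long edges if a given formula is satisfiable, and that need $K^2/3$ long edges otherwise.

## 2 Problem formulation

A *triangulation* of a finite set $U\subset\mathbb R^3$ is a geometric simplicial complex with vertex set exactly $U$ and union $\mathrm{CH}(U)$. Its *weight* is the sum of the Euclidean lengths of its edges. The input is a set $S$ of $n\ge4$ rational points in *general position*, meaning that no four are coplanar. We write $\mathrm{mwt}(S)$ for the minimum weight.

### 2.1 Star cuts

For $p\in S$, let $\rho(p)$ be the least $\rho$ such that the convex hull of $\{q\in S:\|q-p\|_\infty\le\rho\}$ contains a neighborhood of $p$ in $\mathrm{CH}(S)$. This is one of the distances $\|q-p\|_\infty$, and it can be found by linear programming. Put $R=\sum_p\rho(p)$. With a variable $x_{pq}\ge0$ for each pair of points, consider

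$$\text{Star cut}:\qquad \sum_{q:\ \|q-p\|_\infty\ge\rho(p)}x_{pq}\ \ge\ 1\qquad(p\in S).$$

Let $\mathrm{lp}(S)$ be the minimum of $\sum|pq|\,x_{pq}$ subject to these $n$ cuts. Bounding the weight vertex by vertex in this manner goes back to the planar work of Plaisted and Hong [14].

**Proposition 1.** *We have $R/2\le\mathrm{lp}(S)\le\mathrm{mwt}(S)$.*

*Proof.* In any triangulation, the simplices at $p$ form a neighborhood of $p$ in $\mathrm{CH}(S)$. So the cuts are valid. For the first inequality, multiply the cut for $p$ by $\rho(p)$ and sum over $p$. The coefficient of $x_{pq}$ is then at most $2|pq|$. □

### 2.2 Results

**Theorem 2.** *Given $n$ points $S\subset\mathbb R^3$ in general position, a triangulation of weight at most $264\lceil\sqrt n\,\rceil\,\mathrm{lp}(S)$ can be computed in deterministic polynomial time.*

**Theorem 3.** *Fix $0<\varepsilon<1/2$. Given $n$ points $S\subset\mathbb R^3$ in general position and a number $W$, it is NP-hard to distinguish $\mathrm{mwt}(S)\le W$ from $\mathrm{mwt}(S)>n^{1/2-\varepsilon}W$.*

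Comparing a lower bound with $W$ gives the following consequence for cutting plane methods.

**Corollary 4.** *For points in general position in $\mathbb R^3$, the star cuts bound the optimum within a factor $O(\sqrt n)$. Unless P = NP, no lower bound computable in polynomial time is always within a factor $n^{1/2-\varepsilon}$, whatever variables and cuts it uses.*

### 2.3 Two standard tools

**Insertion** A new point $p$ can be added to any three-dimensional triangulation. If $p$ lies in the hull, split the simplices containing it. Otherwise, join it to the boundary triangles that it sees. All new edges are incident to $p$, and a union of tetrahedra remains a union of tetrahedra.

**Orientation test** Place the vertices of an abstract simplicial 3-ball at distinct points. Suppose that its boundary is mapped homeomorphically onto the boundary of a convex polytope, and that its tetrahedra are nondegenerate and coherently oriented. Then they triangulate the polytope (see [8, Section 4.5]).

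## 3 An approximation algorithm for MWT

The algorithm triangulates the points in each box of a grid, and then merges boxes. The first lemma is from [9]. The construction in the second is the bending argument of Goodman and Pach [10].

**Lemma 5.** *Every $U\subseteq S$ has a triangulation with at most $4|U|$ edges, computable in polynomial time.*

*Proof.* Assume $|U|\ge4$, and let $\mathrm{CH}(U)$ have $h$ vertices. Coning the boundary from one vertex uses at most $4h$ edges. Each remaining point is then inserted into the interior of a tetrahedron, which adds four edges. □

**Lemma 6.** *Let $U_1,U_2\subseteq S$ be strictly separated by a plane, with triangulations $T_1,T_2$. In polynomial time, $T_1\cup T_2$ can be extended to a triangulation of $U_1\cup U_2$. If $\mathrm{CH}(U_j)$ contains a neighborhood of $p\in U_j$ in $\mathrm{CH}(S)$, then no edge is added at $p$.*

*Proof.* We may assume $|U_1\cup U_2|>4$. Let $f=0$ be the separating plane, and lift each point $q$ to height $|f(q)|$ in $\mathbb R^4$. The lower hull projects to a polytopal subdivision that has $\mathrm{CH}(U_1)$ and $\mathrm{CH}(U_2)$ as faces. By general position, all its faces of dimension at most two are simplices. Its three-dimensional faces can therefore be triangulated independently. We use $T_j$ on $\mathrm{CH}(U_j)$ and Lemma 5 on the others.

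Under the last hypothesis, the relative interior of any edge at $p$ meets the subcomplex $T_j$. So the edge belongs to $T_j$. □

*Proof of Theorem 2.* Put $s=\lceil\sqrt n\,\rceil$ and $\ell_j=2^jR/s$. We choose nested axis-parallel grids of spacings $\ell_0,\ell_1,\dots$, whose planes avoid $S$. This is a deterministic version of the shifted dissection of Arora [2].

Let $I_j$ count the pairs $(p,H)$ in which $H$ is a plane of grid $j$ at distance at most $\rho(p)$ from $p$. Averaged over all shifts of grid 0, the value of $I_0$ is $6R/\ell_0=6s$. The contribution of each coordinate direction is a step function of the shift with $O(n)$ steps, so we can find a shift with $I_0\le6s$. To obtain grid $j+1$, keep in each direction either the even or the odd planes, whichever occur in fewer pairs. Then $I_j\le6s/2^j$.

Apply Lemma 5 in each box of grid 0. This costs at most $4n\sqrt3\,\ell_0\le4\sqrt3\,sR$.

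To pass from grid $j$ to grid $j+1$, merge the eight parts of each new box by Lemma 6. If $p$ occurs in none of the $I_j$ pairs, its box contains all points within $\ell_\infty$-distance $\rho(p)$ of $p$, and so $p$ receives no new edge. The new edges therefore have total length at most

$$\tfrac12 I_j^2\cdot\sqrt3\,\ell_{j+1}\ \le\ 36\sqrt3\,sR/2^j .$$

After $O(\log n)$ rounds we have $I_j=0$, and merging any remaining boxes adds nothing. The total weight is at most $76\sqrt3\,sR<132\,sR\le264\,s\,\mathrm{lp}(S)$. □

## 4 Point sets that encode formulas

We reduce from the following NP-complete form of planar satisfiability [6]. Each clause has two or three literals. Each variable occurs in three clauses, twice with one sign and once with the other. The variable–clause incidence graph is planar. Let $m$ be the size of the formula, and let $K\ge3$ be an integer.

The construction has two kinds of gadgets. A *source* is a row of $K$ tiny segments along an edge of the hull. An *obstacle* is a stack of $K$ tiny triangles just below the boundary. These segments and triangles are *locked*, so that cutting through one of them costs about $K$ long edges. A source that has to pass an obstacle needs an edge for every pair of a segment and a triangle. The formula determines whether all sources can avoid this. Penalizing a missing simplex by many nearby points follows the spirit of Below, De Loera and Richter-Gebert [4].

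### 4.1 Sites

We first choose *sites*, each of which will be replaced by a tiny cluster of points. Let

$$\Pi=\mathrm{CH}\{(i,\,j,\,-(i^2+j^2)/2):\ i,j\in\{0,\dots,N\}\}.$$

Its upper facets are parallelograms projecting onto the unit squares. We call them *cells*. The *depth* of a point relative to a cell is its signed vertical distance below the plane of that cell.

Draw the incidence graph without crossings along the lines of a grid of polynomial size [17]. Scale the drawing by two and identify grid points with cells, choosing $N=\mathrm{poly}(m)$ large enough to leave a margin. Each clause and each variable now has a cell. Each occurrence of a literal has a path of adjacent cells $G_0,\dots,G_s$ from its clause to its variable.

**Sources** For each path, put a source $A_j$ on the edge $G_{j-1}\cap G_j$, for $1\le j\le s$. Its *front cell* is $G_j$ and its *back cell* is $G_{j-1}$. Also put one *clause source* on an unused side of each clause cell. Its front cell is the clause cell, and its back cell is the other cell at that side.

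Parametrize the edge $E$ of a source as $E(t)$, $0\le t\le1$. Write the front cell as $E+[0,1]u$ and the back cell as $E+[0,1]u'$. Every point of space has the form

$$E(t)+\alpha u+\alpha'u' .\tag{1}$$

On $\Pi$ we have $\alpha,\alpha'\ge0$. The depth relative to the front cell equals $\alpha'$.

The site of the source is $E(1/4)$. Unless it is a clause source, it also has a *gate* $E(1/2)$ and a *bypass site* $E(3/4)$, and these are sites too.

**Targets** The *targets* of a clause source are the gates of the first sources on its two or three paths. For $j<s$, the only target of $A_j$ is the gate of $A_{j+1}$.

The last source $A_s$ has one target, a new site inside the variable cell. We require that two source–target segments in this cell cross if their literals have opposite signs, and are disjoint otherwise. To arrange this, first draw the segment for the sign that occurs once, on a line missing the other two sources. Join those two sources to two interior points of this segment by the shorter matching. The two new segments are disjoint by the triangle inequality. Then prolong them slightly.

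**Further sites** Give each source a *rest site* inside its back cell. The segments from a source to its targets and to its rest site are its *guides*. Take each rest site so close to its source that guides of different sources meet only at the crossings just prescribed.

Add as sites the vertices of $\Pi$, an interior point $o$ of $\Pi$, and an *apex site* in the relative interior of every facet of $\Pi$. Make these choices so that three sites of a closed cell are collinear only if they lie on one of its sides.

**Obstacles** Consider a source $A$ and a site $y$, chosen so far, in its closed front cell. If $y$ is neither on the edge of $A$ nor a target of $A$, put an *obstacle site* on the open segment from $A$ to $y$. Choose the obstacle sites distinct and off all guides.

There are only boundedly many types of cells, and we use one fixed rational layout for each type. The sites not in cells can be taken as averages of vertices. Thus the number of sites and their diameter are at most $\mathrm{poly}(m)$, and their minimum distance $\delta$ is at least $1/\mathrm{poly}(m)$.

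### 4.2 Clusters

We use nine positive rational parameters

$$r\gg\sigma\gg\kappa\gg\lambda\gg\beta\gg\nu\gg\tau\gg\eta\gg\zeta .$$

Each is sufficiently small in terms of the sites, $K$, and the parameters before it. In an estimate such as $O(\lambda)$, the constant may depend on anything chosen before $\lambda$.

Every use of this convention is a condition on a bounded number of points. It is decided by the signs of polynomials whose degrees and coefficient lengths are polynomial in $m$, $K$ and the lengths of the earlier parameters. By Cauchy's bound on roots, a value $2^{-b}$ with polynomially bounded $b$ suffices. As there are only nine parameters, the construction takes time polynomial in $m$ and $K$.

Put $d_0=0$ and $d_i=\lambda^{K+1-i}$ for $1\le i\le K$. We first form a set $S_0$ by replacing sites as follows. All other sites are kept as single points.

- The apex site $z$ of a facet $F$ becomes $o_F=z+\lambda^{K+1}(z-o)$.
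- The bypass site of a source $A$ becomes its *bypass point* $x_A=E(3/4)+\beta u'$, which lies in the back cell.
- The site of a source becomes its *chain* $a_k=E(1/4+k\sigma)$, $1\le k\le K$.
- An obstacle site with horizontal position $b\in\mathbb R^2$ becomes the vertices of $K+1$ triangles, called *rings*. For $0\le i\le K$, ring $i$ has depth $d_i$ relative to the cell of the obstacle. Its vertices have horizontal positions $b+(r+i\kappa)w$, where $w\in\{(1,0),(0,1),(-1,-1)\}$.

The polytope $\Pi^+=\mathrm{CH}(S_0)$ is $\Pi$ with a flat pyramid on each facet. Its facets are the triangles $\mathrm{CH}(E,o_F)$, where $E$ is an edge of a facet $F$ of $\Pi$.

The size $r+i\kappa$ of a ring is a strictly concave function of its depth $d_i$. So the hull of an obstacle is the union of the frusta between consecutive rings, and every ring edge is an edge of this hull.

**Straps** Let $g(t)=t(1-t)$. Replace each chain point and each gate $p=E(t)$ by the two points

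$$p^{f}=p+\tau g(t)\,u,\qquad p^{b}=p+\tau g(t)\,u' .$$

The segment $a_k^fa_k^b$ is *strap $k$* of the source. The $2K$ strap ends satisfy $\alpha+\alpha'=\tau g(t)$. Since $g$ is strictly concave, their hull is three-dimensional and has every strap as an edge.

**Locks** We put a lock on every strap, and on every edge of the rings $1,\dots,K$ of every obstacle.

Let $vv'$ be such a segment, and let $C$ be the set of strap ends or ring vertices at its site. Choose affine coordinates $(x_1,x_2,x_3)$ with $v=(-1,0,0)$ and $v'=(1,0,0)$, such that $x_3<0$ on the rest of $C$ and $(0,0,-1)$ is interior to $\mathrm{CH}(C)$. The *lock* on $vv'$ consists of the $K$ points

$$p_j=(0,\ y_j,\ -\eta-y_j^2),\qquad y_j=j\eta^2/K,\quad 1\le j\le K .$$

They lie in the interior of $\mathrm{CH}(C)$, within $O(\eta)$ of the midpoint of $vv'$.

**The set $S$** Finally, move every point by at most $\zeta$ to reach general position. This can be done one point at a time along a small moment curve, which meets any plane in at most three points. The result is $S$, and $n=|S|\le K^2\,\mathrm{poly}(m)$. The points keep their names.

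The points arising from one site form its *cluster*. We take $r$ so small that each cluster lies within $\delta/n^2$ of its site. An edge is *short* if its ends are in the same cluster, and *long* otherwise. The short edges of a triangulation have total length at most $\delta$. Each long edge has length between $\delta/2$ and $\mathrm{poly}(m)$.

## 5 Unsatisfiable formulas force many long edges

Fix any triangulation $T$ of $S$. Call a lock *broken* if each of its $K$ points has a long edge in $T$, and *intact* otherwise.

**Lemma 7.** *If the lock on $vv'$ is intact, then $T$ contains a path $v\,p\,v'$ with $p$ in the lock.*

*Proof.* Let $p_j$ have only short edges. In the coordinates of the lock, and before the final perturbation, consider

$$h=x_3+2y_jx_2+2\eta x_1+\eta-y_j^2 .$$

We have $h(p_l)=-(y_l-y_j)^2$ and $h(v)<0$. At the points of $C\setminus\{v,v'\}$ and of the other locks of the cluster, $h=x_3+O(\eta)<0$. So every point of the cluster other than $p_j$ and $v'$ has a smaller value of $h$ than $p_j$. This persists after the perturbation.

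Since $p_j$ is interior to $\mathrm{CH}(S)$, it has a neighbor with a larger value of $h$. That neighbor must be $v'$. The argument for $v$ is symmetric. □

### 5.1 Probing a source

Define a map $\varphi$ on $S$ as follows. It undoes the final perturbation, and sends $p^f$ and $p^b$ to $p$. It sends the lock points of strap $k$ to $a_k$, and those of a ring edge to the midpoint of that edge. For a tetrahedron $\Delta$, let $\varphi(\Delta)$ be the convex hull of the images of its vertices.

The set $\varphi(S)\subset\Pi^+$ does not depend on $\nu,\tau,\eta,\zeta$, and $\varphi$ moves points by $O(\tau)$. The vertices and lock points of ring $i$ have *level* $i$. All other points have level 0.

Let $A$ be a source with edge $E$, and let $x$ be a target of $A$ or its bypass point. A tetrahedron $\Delta\in T$ *serves $A$ through $x$* if the following hold.

- The tetrahedron $\varphi(\Delta)$ is nondegenerate.
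- One of its faces is spanned by $x$, a chain point of $A$, and another point of $E$.
- It lies on the same side of that face as $\Pi$.

The face lies in the front cell if $x$ is a target, and in the back cell if $x$ is the bypass point.

**Lemma 8.** *Let $A$ be a source with front cell $G$, and let $1\le k,i\le K$. Suppose that the locks on strap $k$ of $A$ and on ring $i$ of every obstacle in $G$ are intact. Then either $A$ is served, or $T$ has an edge from a point of $\varphi^{-1}(a_k)$ to a point of level $i$.*

*Proof.* We use the coordinates (1). Put

$$\mu=E\bigl(\tfrac14+(k+\tfrac12)\sigma\bigr),\qquad q=\mu+\nu\,(u+d_iu'),$$

and let $\Delta\in T$ be a tetrahedron containing $q$. Since $\tau$ is small, $q\in\varphi(\Delta)$. Since $\nu$ is small, every simplex on $\varphi(S)$ that contains $q$ also contains $\mu$. Now $E$ is a face of $\Pi^+$ and $\mu\notin\varphi(S)$. Hence $\Delta$ has vertices $v,v'$ whose images lie on $E$, respectively before and after $\mu$.

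*Step 1: the other two vertices.* Let $f=\alpha'-d_i\alpha$, which vanishes on $E$ and at $q$. The points of $\varphi(S)\setminus E$ fall into four classes. Here $c>0$ is independent of $\lambda$.

1. The site is in $G\setminus E$ and the level is less than $i$. Then $\alpha\ge c$ and $|\alpha'|=O(\lambda d_i)$, so $f<0$.
2. The site is in $G$ and the level is $i$. Then $\alpha<1$ and $\alpha'=d_i$, so $f>0$.
3. The point is $x_A$. Then $\alpha=0$ and $\alpha'=\beta$, so $f>0$.
4. The site is not in $G$, or the level exceeds $i$. Then $\alpha'\ge c\,d_i/\lambda$, so $f>0$.

Since $q\notin E$ and $f(q)=0$, the other two vertices $y,y'$ of $\Delta$ can be named so that $f(\varphi(y))<0<f(\varphi(y'))$. Their $(\alpha,\alpha')$-vectors are linearly independent, since otherwise both would be multiples of that of $q$. Thus $\varphi(\Delta)$ is nondegenerate, and $y$ is in class 1.

*Step 2: $\varphi(v)=a_k$.* Suppose not. Then $a_k=E(t_k)$ lies strictly between $\varphi(v)$ and $\mu$, and the $t$-coordinate of $\varphi(v)$ is at most $t_k-\sigma$.

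For the moment put $\eta=\zeta=0$. Both $v$ and $v'$ then satisfy $\alpha,\alpha'\ge0$ and $\alpha+\alpha'=\tau g(t)$. The triangle $vv'q$ meets the plane $t=t_k$ in a segment. By strict concavity of $g$, its end on $vv'$ has $\alpha,\alpha'\ge0$ and $\alpha+\alpha'<\tau g(t_k)$. Its end on $vq$ has $\alpha\ge\nu/2>\tau g(t_k)$ and $\alpha'>0$. So strap $k$ pierces the triangle transversally, at a point interior to both.

Such a crossing is stable. For small $\eta$ and $\zeta$, the path given by Lemma 7 for strap $k$ therefore meets $vv'q\subset\Delta$. But no vertex of $\Delta$ has image $a_k$, so the path shares no vertex with $\Delta$. This is impossible in a simplicial complex.

*Step 3: the class of $y'$.* If $y'$ is in class 2, then $vy'$ is the required edge. If $y'$ is in class 3, then $\Delta$ serves $A$ through $x_A$, because $\varphi(y)$ has $\alpha>0$. Now let $y'$ be in class 4. If the site of $y$ is a target of $A$, then $\varphi(y)$ is that target, and $\Delta$ serves $A$ through it. We show that the site of $y$ cannot be anything else.

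Suppose that it is not a target. If $y$ belongs to an obstacle, choose that obstacle. Otherwise choose the obstacle placed between $A$ and the site of $y$. By Lemma 7, $T$ contains a six-cycle $\Gamma$ following ring $i$ of the chosen obstacle.

Project vertically onto the plane of $G$. The point $v$ is outside this ring, at distance $\Omega(\delta)$. The segment $vy$ also has a point inside the ring, at distance $\Omega(\kappa)$ from its boundary. In the first case $y$ is such a point, because its level is less than $i$. In the second case $vy$ passes within $O(\sigma)$ of the obstacle site.

Now project centrally from $y'$ instead. The points of $\Gamma$ and $vy$ have depth $O(d_i)$, while $y'$ has depth $\Omega(d_i/\lambda)$. So the two projections of these points differ by $O(\lambda)$. The image of $\Gamma$ thus still winds around one point of the image of $vy$, and not around the image of $v$. The two images must meet.

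Hence some ray from $y'$ meets both $\Gamma$ and $vy$. It meets $\Gamma$ first, since $\Gamma$ has depth at least $d_i/2$ and $vy$ has depth $O(\lambda d_i)$. So $\Gamma$ meets the triangle $vyy'$ of $T$. They share no vertex, a contradiction. □

### 5.2 Reading off an assignment

**Lemma 9.** *Neither of the following occurs.*

*(a) A source $A$ is served through the gate of $A'$, and $A'$ is served through its bypass point.*

*(b) The last sources $A,A'$ of two opposite literals of one variable are both served through their targets.*

*Proof.* Let $\Delta$ and $\Delta'$ be the serving tetrahedra. The corresponding faces of $\varphi(\Delta)$ and $\varphi(\Delta')$ lie in the front cell of $A$. They have edges $ax$ and $a'x'$, where $a,a'$ are chain points of $A,A'$ and $x,x'$ are the points through which they are served.

These two edges cross properly. In case (b), they are within $O(\sigma)$ of two crossing guides. In case (a), use the coordinates of $A'$. The edge $a'x'$ starts on the edge of $A'$ near $t=1/4$ and ends at $t=3/4$, at distance $O(\beta)$ inside the cell. The edge $ax$ crosses it just before reaching the gate at $t=1/2$.

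So the two faces overlap in area. Both tetrahedra lie on the same side of the cell, and thus $\varphi(\Delta)$ and $\varphi(\Delta')$ have a common interior point. Since $\tau$ is small, so do $\Delta$ and $\Delta'$, which gives $\Delta=\Delta'$. But the two faces are coplanar and different, because only the first has $a$ as a vertex. This contradicts nondegeneracy. □

**Proposition 10.** *If the formula is unsatisfiable, every triangulation of $S$ has at least $K^2/3$ long edges.*

*Proof.* Suppose first that every source is served. A clause source has no bypass point, so it is served through the first gate on one of its paths. By Lemma 9(a) and induction, every source on that path is served through its target. Make the literal of this path true, and do so for every clause. By Lemma 9(b) these choices are consistent, so the formula is satisfiable.

Hence some source $A$ is not served. Let $L$ be the number of long edges. At most $2L/K$ locks are broken, and each violates the hypothesis of Lemma 8 for at most $K$ pairs $(k,i)$. Each of the remaining pairs yields a long edge, and different pairs yield different edges. Therefore $L\ge K^2-2L$. □

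## 6 Satisfiable formulas give light triangulations

We need a way of moving vertices off the edges of $\Pi$.

**Lemma 11.** *Let $T$ triangulate $\Pi^+$, with every boundary vertex either a point $o_F$ or a point on an edge of $\Pi$. Let $E=F\cap F'$ be an edge of $\Pi$. Move the vertices interior to $E$ by sufficiently small amounts into $F$, so that with the ends of $E$ they are, in order, the vertices of a convex polygon $Q$.*

*Triangulate the pyramids $\mathrm{CH}(Q,o_F)$ and $\mathrm{CH}(Q,o_{F'})$ so that they agree on $Q$, with additional vertices allowed only in their interiors. Together with the displaced $T$, they triangulate $\Pi^+$. This can be done at several edges simultaneously.*

*Proof.* The tetrahedra of $T$ keep their orientations. Before the move, the facets $\mathrm{CH}(E,o_F)$ and $\mathrm{CH}(E,o_{F'})$ are triangulated as fans from $o_F$ and $o_{F'}$. After it, these fans consist of the lateral faces of the two pyramids that do not contain $E$.

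The pyramids lie on opposite sides of $Q$. So their union is a ball, glued to $T$ along a disk, and its two remaining faces restore the two facets of $\Pi^+$.

It remains to check orientations across that disk. The plane of a displaced fan triangle is close to that of its original facet. Hence the adjacent tetrahedron of $T$ is on the same side of it as the centroid of $F$, which is interior to $\Pi^+$. This plane meets $F$ along a side of $Q$, and separates $Q$ from that centroid. So the pyramid lies on the other side, and the orientation test applies.

Different edges do not interfere, since each facet of $\Pi^+$ contains only one edge of $\Pi$. □

**Proposition 12.** *If the formula is satisfiable, $S$ has a triangulation with at most $K\,\mathrm{poly}(m)$ long edges.*

*Proof.* Fix a satisfying assignment and one true literal in each clause. The clause sources, and the sources on the paths of these literals, are *active*. All others are *idle*. Each active source has a *chosen target*. For a clause source this is the first gate on the selected path.

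*Step 1: the surface.* We triangulate the boundary of $\Pi$, using as vertices

- the vertices of $\Pi$, the rest sites, and the targets in variable cells;
- the vertices of ring 0 of every obstacle;
- the points $a_1,a_K$ and the gate, if any, of each active source;
- the bypass site of each idle source.

We prescribe as triangles every ring 0 and, for each active source, the two triangles $a_1a_Kx$ in which $x$ is its chosen target or its rest site.

Active sources entering one variable cell have the same sign. So the guides used by different sources are disjoint, and they avoid the obstacle sites. The prescribed triangles therefore have disjoint interiors and contain no further vertices. Extend them to a triangulation $B$ of the boundary of $\Pi$, and cone $B$ from $o$. This uses $\mathrm{poly}(m)$ edges.

*Step 2: the obstacles.* For $i=1,\dots,K$ in turn, process the vertices $y$ of level $i-1$ of all rings, one at a time. Let $y^+$ be the corresponding vertex of ring $i$. Replace each tetrahedron $(o,y,z,z')$ by

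$$(o,y^+,z,z')\quad\text{and}\quad(y^+,y,z,z').$$

Combinatorially this subdivides the edge $oy$. We check that both new tetrahedra have the orientation of the old one.

The first is within $O(\kappa)$ of a tetrahedron of Step 1, as is the old one. For the second, note that $y,z,z'$ have depths between 0 and $d_i$ relative to the cell of the obstacle. They form a small perturbation of a triangle of $B$ in that cell. So on their plane, depth is an affine function of horizontal position with gradient $O(d_i)$, where the constant is independent of $\kappa$ and $\lambda$. At the horizontal position of $y^+$, this function has value

$$d_{i-1}+O(\kappa d_i)<d_i .$$

Thus $y^+$ is below the plane, as is $o$, and the orientation test applies.

Each replacement adds $\mathrm{poly}(m)$ edges, so this step adds $K\,\mathrm{poly}(m)$. The three tetrahedra swept out by a ring triangle in round $i$ form the staircase triangulation of the frustum between rings $i-1$ and $i$. Hence the hull of every obstacle is now a union of tetrahedra.

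*Step 3: the active chains.* In each facet $F$, cone the triangles of $B$ from $o_F$. This gives a triangulation of $\Pi^+$. The edge $a_1a_K$ of an active source lies in only four tetrahedra, since its two triangles in $B$ have no ring vertex. Inserting $a_2,\dots,a_{K-1}$ therefore adds $O(K)$ edges per source.

*Step 4: the idle chains.* For each idle source $A$, move the bypass site to $x_A$ by Lemma 11, with $F$ its back cell. Each of the two pyramids is a single tetrahedron. The edge $E$ of $A$ is now an edge of the triangulation, and it lies in just these two tetrahedra. Inserting the chain and the gate on $E$ adds $O(K)$ edges.

Then insert the bypass points of the active sources, at a cost of at most $|S_0|\le K\,\mathrm{poly}(m)$ edges each. We now have a triangulation of $S_0$ with $K\,\mathrm{poly}(m)$ edges.

*Step 5: the straps.* Apply Lemma 11 to every source, with $F$ its front cell and $F'$ its back cell. Move each chain point and gate $p$ to $p^f$. The polygon $Q$ is convex because $g$ is strictly concave.

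Each $p^b$ is interior to the pyramid $Y=\mathrm{CH}(Q,o_{F'})$. Indeed, in the coordinates (1), the point $o_{F'}$ has $\alpha=-h$, where $0<h=O(\lambda^{K+1})$, and has $\alpha'$ bounded away from zero. So the line from $o_{F'}$ through $p^b$ goes on to meet the plane of $F$ at a point with $0<\alpha<\tau g(t)/2$. Its $t$-coordinate is within $O(\tau)$ of that of $p$. This point is interior to $Q$.

To triangulate $Y$, first triangulate the $2K$ strap ends, which uses only short edges. Then insert the remaining points of $Y$, of which there are at most five: the ends of $E$, the two points of the gate, and $o_{F'}$. Cone the resulting triangulation of $Q$ from $o_F$. This adds $O(K)$ long edges per source, and makes the hull of its strap ends a union of tetrahedra.

*Step 6: the locks.* Insert the lock points. Each is interior to the hull of its cluster, which is a union of tetrahedra. So only short edges are created.

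Now every point other than a vertex of the simplicial polytope $\Pi^+$ is interior to $\Pi^+$. By the orientation test, the triangulation survives the final perturbation. □

*Proof of Theorem 3.* By Propositions 10 and 12 and the length bounds of Section 4.2, there is an absolute constant $c$ such that $n\le K^2m^c$ and

$$\mathrm{mwt}(S)\le Km^c\ \text{ if the formula is satisfiable},\qquad \mathrm{mwt}(S)\ge K^2/m^c\ \text{ otherwise}.$$

Take $W=Km^c$ and $K=m^s$, where $s\ge2c/\varepsilon$ is a fixed integer. The ratio of the two bounds is

$$m^{s-2c}>m^{(2s+c)(1/2-\varepsilon)}\ge n^{1/2-\varepsilon}.$$

The set $S$ is in general position, and for fixed $\varepsilon$ it is computed in polynomial time. □

## 7 Conclusion

For points in general position in $\mathbb R^3$, the exponent of the best polynomial-time approximation ratio for MWT is exactly $1/2$, unless P = NP. The same exponent governs lower bounds computable in polynomial time. For the three-dimensional branch-and-cut approach proposed in [11], this means that no family of cuts separable in polynomial time has a better worst-case exponent than the $n$ star cuts.

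Our hard instances have coordinates of polynomial length, but the ratio of their largest to their smallest distance is exponential. We do not know the threshold when this ratio is polynomial. The algorithm uses general position, and the thresholds for degenerate point sets and for dimensions above three also remain open.

## References

1. B. Aronov and S. Fortune. Approximating minimum-weight triangulations in three dimensions. *Discrete Comput. Geom.*, 21:527–549, 1999.
2. S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 45:753–782, 1998.
3. S. Azizeddin, P. Mahmoudkhan and S. Mohammadkhani. A 4.575 approximation for Euclidean minimum-weight triangulation. arXiv:2612.07305, 2026.
4. A. Below, J. A. De Loera and J. Richter-Gebert. The complexity of finding small triangulations of convex 3-polytopes. *J. Algorithms*, 50:134–167, 2004.
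5. S.-W. Cheng and T. K. Dey. Approximate minimum weight Steiner triangulation in three dimensions. *Proc. 10th ACM-SIAM Symposium on Discrete Algorithms*, 1999, pp. 205–214.
6. E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour and M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.*, 23:864–894, 1994.
7. J. A. De Loera, S. Hoşten, F. Santos and B. Sturmfels. The polytope of all triangulations of a point configuration. *Documenta Mathematica*, 1:103–119, 1996.
8. J. A. De Loera, J. Rambau and F. Santos. *Triangulations: Structures for Algorithms and Applications*. Springer, 2010.
9. H. Edelsbrunner, F. P. Preparata and D. B. West. Tetrahedrizing point sets in three dimensions. *J. Symbolic Comput.*, 10:335–347, 1990.
10. J. E. Goodman and J. Pach. Cell decomposition of polytopes by bending. *Israel J. Math.*, 64:129–138, 1988.
11. Y. Kyoda, K. Imai, F. Takeuchi and A. Tajima. A branch-and-cut approach for minimum weight triangulation. *Proc. 8th International Symposium on Algorithms and Computation*, Lecture Notes in Computer Science, Vol. 1350, 1997, pp. 384–393.
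12. C. Levcopoulos and D. Krznaric. Quasi-greedy triangulations approximating the minimum weight triangulation. *J. Algorithms*, 27:303–338, 1998.
13. W. Mulzer and G. Rote. Minimum-weight triangulation is NP-hard. *J. ACM*, 55(2), Article 11, 2008.
14. D. A. Plaisted and J. Hong. A heuristic triangulation algorithm. *J. Algorithms*, 8:405–437, 1987.
15. J. Remy and A. Steger. A quasi-polynomial time approximation scheme for minimum weight triangulation. *J. ACM*, 56(3), Article 15, 2009.
16. J. Ruppert and R. Seidel. On the difficulty of triangulating three-dimensional nonconvex polyhedra. *Discrete Comput. Geom.*, 7:227–253, 1992.
17. L. G. Valiant. Universality considerations in VLSI circuits. *IEEE Trans. Comput.*, 30:135–140, 1981.
18. A. Yousefi and N. E. Young. On a linear program for minimum-weight triangulation. *SIAM J. Comput.*, 43:25–51, 2014.
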